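# Recovering the transition kernel from control limit sensitivities in staged transplantation models

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask whether the sensitivity of a stopping policy to its control limit determines the transition kernel. Patient health has $n$ stages, the rewards and a positive initial distribution are known, and the sensitivity is given for all control limits and discount factors. When the rewards are positive, the sensitivity of the total reward determines almost every kernel. The sensitivity of the pre-transplantation reward does not: almost every transition matrix shares it with a family of exactly $\kappa_n=\prod_{k=1}^{n-1}\binom{2k}{k}$ complex matrices, all of which can be transition matrices. If that reward counts life years, at most $2^{n-1}\kappa_{n-1}$ members of such a family have the increasing failure rate (IFR) property, and this bound is attained for every $n\ge2$.

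## 1 INTRODUCTION

Consider a patient with a living donor who is transplanted as soon as a health score reaches a control limit $\theta$. Building on the finite-state model of Alagoz et al. (2004), Ren, Fu, and Marcus (2023) start from the transition kernel of the score and estimate the derivative of the discounted reward in $\theta$ by smoothed perturbation analysis (SPA). We study the converse question. If a model reproduces this derivative for one cohort, at every control limit and discount factor, must its kernel be correct? If not, how many kernels fit, and how many are ruled out by the usual IFR assumption?

The form of the SPA estimator suggests where information is lost. It multiplies a discounted hazard rate at the control limit by the difference between the rewards of waiting and transplanting there. With finitely many health stages, the means of both factors are rational in the discount factor. Their product does not show which of its zeros belongs to which factor. We prove that, for almost every kernel, this is the only ambiguity in the pre-transplantation reward. We then find the largest number of IFR kernels it can produce, and show that a positive transplantation reward removes it almost everywhere.

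The closest earlier result concerns random walks. Expected discounted life years before transplantation encode the laws of the running maximum of the health state. Kwaśnicki (2020), settling a conjecture of Chaumont and Doney (2020), proved that these laws determine any random walk that can move upward. Theorems 1 and 2 answer the corresponding question for generic finite-state chains. For Markov decision processes, Letcher et al. (2026) recover kernels from state-action values and give examples where all policies and discount factors together are insufficient. Batra (2026) studies recovery from optimal actions. Our data consist of only one number per control limit and discount factor.

Several tools come from elsewhere. A single absorption-time law has many matrix representations (O'Cinneide 1989), and we use the minimality criterion of Kalman (1963). Kostant and Wallach (2006) and Parlett and Strang (2008) study matrices whose leading blocks have prescribed spectra. Our families are finite subsets of the positive-dimensional sets that they describe. Ambiguity through reassignment of zeros is familiar in phase retrieval (Beinert and Plonka 2015).

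Section 2 describes the model, and Section 3 factors the sensitivity. Section 4 counts the kernels with a given pre-transplantation sensitivity, and Section 5 treats the total reward. Section 6 gives an example, and Section 7 lists open questions.

## 2 PROBLEM SETTING

Fix $n\ge2$. The *health state* $h_m$ at period $m$ lies in $[0,2n+1]$, with larger values being worse. *Stage* $k$ is the interval $J_k=[2k-2,2k-1]$, and the absorbing interval $J_{n+1}$ represents death.

- The initial state is uniform on $J_k$ with probability $u_k>0$, where $u_1+\dots+u_n=1$.
- Waiting in stage $i\le n$ earns $c_i>0$. The next state is uniform on $J_j$ with probability $p_{ij}$, $j\le n$, and uniform on $J_{n+1}$ otherwise.
- Transplantation in stage $i\le n$ earns $r_i\ge0$ and ends the process. No reward is earned after death.

The row vector $u$ and the column vectors $c,r$ are known. The unknown is the *transition matrix* $P=(p_{ij})$, a nonnegative $n\times n$ matrix with row sums at most one.

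The gaps between stages are never visited. Interpolating the rewards and the kernel linearly across them gives continuous rewards and a bounded density that is continuous in the current state, as in Ren, Fu, and Marcus (2023). Their IFR property then reads as follows.

**Definition 1** A transition matrix is *IFR* if
$$q_{il}:=\sum_{j\le l}(p_{ij}-p_{i+1,j})\ge0\qquad\text{for all } i<n,\ l\le n.$$

The policy with control limit $\theta$ transplants at the first period with $h_m\ge\theta$. Let $V(\theta,\lambda)$ be its expected reward under the discount factor $\lambda\in(0,1)$, and let $W(\theta,\lambda)$ be the part earned by waiting. For $c=\mathbf 1$ and $\theta\le 2n$,
$$W(\theta,\lambda)=\sum_{m\ge0}\lambda^m\,\mathbb P\{\max(h_0,\dots,h_m)<\theta\}.$$
Since $V(0,\lambda)=ur$ and $W(0,\lambda)=0$, knowing the sensitivity $\partial_\theta V$ or $\partial_\theta W$ is the same as knowing $V$ or $W$.

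"Almost every" refers to Lebesgue measure on real $n\times n$ matrices. The IFR transition matrices have nonempty interior in this space.

## 3 FACTORIZATION OF THE SENSITIVITY

Put $z=1/\lambda$, $g=c-r$ and $d=Pr$. Write the leading $k\times k$ block of $P$ as
$$P_k=\begin{pmatrix}P_{k-1}&x_k\\ y_k&p_{kk}\end{pmatrix}.$$
A vector that multiplies a block is truncated to the size of that block. Let $A_k=\operatorname{adj}(zI-P_k)$, and define polynomials in $z$ by
$$D_k=\det(zI-P_k),\qquad N_k=uA_kc,\qquad F_k=uA_k(zg+d),$$
with $D_0=1$ and $N_0=F_0=0$. Also define
$$
\begin{aligned}
a_k&=u_kD_{k-1}+uA_{k-1}x_k,\\
b_k&=c_kD_{k-1}+y_kA_{k-1}c,\\
B_k&=(zg_k+d_k)D_{k-1}+y_kA_{k-1}(zg+d).
\end{aligned}
$$
The polynomials $a_k$ and $b_k$ have degree $k-1$ and leading coefficients $u_k$ and $c_k$. Neither depends on $p_{kk}$. These definitions make sense for every complex matrix.

**Lemma 1** For every matrix $P$,
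$$D_k=(z-p_{kk})D_{k-1}-y_kA_{k-1}x_k,\tag{1}$$
$$N_kD_{k-1}-N_{k-1}D_k=a_kb_k,\qquad F_kD_{k-1}-F_{k-1}D_k=a_kB_k.\tag{2}$$
If $P$ is a transition matrix, then $W(2k-1,\lambda)=zN_k/D_k$ and $V(2k-1,\lambda)=ur+F_k/D_k$. For $\theta=2k-2+s$ with $0<s<1$,
$$\partial_\theta V=\frac{za_k}{D_{k,s}}\cdot\frac{B_k}{D_{k,s}},\qquad \partial_\theta W=\frac{za_k}{D_{k,s}}\cdot\frac{zb_k}{D_{k,s}},\tag{3}$$
where $D_{k,s}=(1-s)zD_{k-1}+sD_k$.

*Proof.* Let $R=(zI-P_{k-1})^{-1}$. The Schur complement $z-p_{kk}-y_kRx_k$ equals $D_k/D_{k-1}$, which is (1). For any column $v$, block inversion gives
$$u(zI-P_k)^{-1}v=uRv+\frac{(u_k+uRx_k)(v_k+y_kRv)}{z-p_{kk}-y_kRx_k}.\tag{4}$$
Taking $v=c$ and $v=zg+d$ gives (2).

Suppose the policy waits exactly in stages $1,\dots,k$, and let $Y_i$ be its value from stage $i$ minus $r_i$. Then $Y_i=0$ for $i>k$, and $Y=g+\lambda d+\lambda P_kY$ on the first $k$ stages. This gives the formula for $V(2k-1,\lambda)$.

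Waiting in only a fraction $s$ of stage $k$ multiplies $u_k$, $x_k$ and $p_{kk}$ by $s$ in this computation, while $d$ is unchanged. By (4),
$$V(\theta,\lambda)=ur+\frac{F_{k-1}}{D_{k-1}}+\frac{s\,a_kB_k}{D_{k-1}D_{k,s}}.$$
Differentiating in $s$ gives the first formula in (3). Setting $r=0$ gives the statements for $W$. ∎

The first factor in (3) is the discounted density, at $\theta$, of the state at transplantation. This is the mean of the SPA hazard weight. The second factor is the advantage of waiting at $\theta$. The next two lemmas show that the first factor encodes a column of $P$ and the second a row.

**Lemma 2** Let $v$ be a constant column such that $uA_kv$ is coprime to $D_k$. Then $x\mapsto uA_kx$ and $y\mapsto yA_kv$ are linear bijections from $\mathbb C^k$ onto the polynomials of degree less than $k$.

*Proof.* Suppose $uA_kx=0$ with $x\ne0$. Expanding the resolvent at infinity gives $uP_k^jx=0$ for all $j$. Hence $u,uP_k,\dots,uP_k^{k-1}$ are linearly dependent, so $uf(P_k)=0$ for some polynomial $f\ne0$ of degree less than $k$. Then
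$$f(z)\,uA_kv/D_k=u\,(f(z)I-f(P_k))(zI-P_k)^{-1}v$$
is a polynomial. Coprimality forces $D_k\mid f$, which is impossible. The first map is therefore injective, and the dimensions agree. The second map is handled by transposition. ∎

**Lemma 3** Let $P_{k-1}$ be given, with $N_{k-1}$ coprime to $D_{k-1}$. Let $p\in\mathbb C$, and let $a,b$ have degree $k-1$ and leading coefficients $u_k,c_k$. Exactly one extension $P_k$ satisfies $p_{kk}=p$, $a_k=a$ and $b_k=b$. It depends continuously on $(P_{k-1},p,a,b)$ and is real when these are real. Moreover, $N_k$ and $D_k$ depend only on $N_{k-1}$, $D_{k-1}$, $p$ and the product $ab$.

*Proof.* By Lemma 2, the equations
$$uA_{k-1}x_k=a-u_kD_{k-1},\qquad y_kA_{k-1}c=b-c_kD_{k-1}$$
are nonsingular linear systems. This proves all but the last assertion.

By (1), $D_k=(z-p)D_{k-1}-e$ with $\deg e<k-1$. By (2), $N_{k-1}e\equiv ab \pmod{D_{k-1}}$. This determines $e$ and hence $D_k$, and then (2) determines $N_k$. ∎

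## 4 KERNELS WITH THE SAME PRE-TRANSPLANTATION SENSITIVITY

Write $S_k=a_kb_k$, a polynomial of degree $2k-2$. Primes mark quantities computed from a second matrix $P'$.

**Definition 2** A complex matrix $P'$ is a *twin* of $P$ if $N_k'/D_k'=N_k/D_k$ for all $k$. We count $P$ as one of its own twins. We call $P$ *regular* if

- (R1) $N_k$ and $D_k$ are coprime for $1\le k\le n$;
- (R2) $S_k$ has simple zeros and is coprime to $S_{k-1}$ for $2\le k\le n$.

If $P$ is regular and $P'$ is a twin, (R1) forces $D_k'=D_k$ and $N_k'=N_k$. Hence $S_k'=S_k$, and comparing traces gives $p_{kk}'=p_{kk}$. By Lemma 1, the transition matrices that are twins of a regular transition matrix are precisely those with the same $\partial_\theta W$ for all $\theta$ and $\lambda$.

**Theorem 1** Let $\kappa_n=\prod_{k=1}^{n-1}\binom{2k}{k}$.

(a) A regular matrix has exactly $\kappa_n$ twins. They correspond bijectively to the ways of choosing, for each $k$, which $k-1$ zeros of $S_k$ belong to $b_k'$.

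(b) Almost every matrix is regular.

(c) There is a regular matrix all of whose twins are transition matrices.

*Proof.* (a) A twin has the diagonal of $P$ and satisfies $a_k'b_k'=S_k$. It therefore defines a choice of zeros. Conversely, a choice of zeros fixes every $a_k'$ and $b_k'$, because their leading coefficients are prescribed. Applying Lemma 3 for $k=2,\dots,n$ produces exactly one matrix with these polynomials and the diagonal of $P$. At each step the lemma gives $(N_k',D_k')=(N_k,D_k)$. The next step is thus permitted, and the result is a twin. There are $\prod_{k=2}^n\binom{2k-2}{k-1}=\kappa_n$ choices.

(b) Regularity is the nonvanishing of finitely many resultants and discriminants, which are polynomials in $P$. It suffices to construct one regular matrix $P^*$.

Start from any real $p_{11}$. Given a real $P_{k-1}$ satisfying (R1), choose $a_k,b_k$ whose product has distinct real zeros, none of them a zero of $D_{k-1}S_{k-1}$. Lemma 3 supplies real $x_k,y_k$. By (1), all but finitely many real values of $p_{kk}$ make $D_k$ coprime to $S_k$. By (2), a common zero of $N_k$ and $D_k$ would be a zero of $S_k$. Thus (R1) holds at level $k$, and the induction continues.

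(c) All zeros of the polynomials $S_k$ of $P^*$ are real, so all twins of $P^*$ are real. Fix $0<\gamma<1/\max_ic_i$ and consider the map $P\mapsto\varepsilon P+\gamma cu$ with $\varepsilon>0$.

Multiplication by $\varepsilon$ rescales the variable of each of $N_k,D_k,S_k$, up to a constant factor. Adding $\gamma cu$ replaces $(N_k,D_k)$ by $(N_k,D_k-\gamma N_k)$, by the rank-one update formulas, and so leaves $S_k$ unchanged. The map therefore preserves regularity and sends distinct twins to distinct twins. For small $\varepsilon$, all $\kappa_n$ images have positive entries and row sums below one. ∎

We next impose the IFR property. The following lemma uses the change of basis for monotone matrices in Keilson and Kester (1977). Its last assertion is a classical separation property of nonnegative matrices (compare Hall and Porsching 1968).

**Lemma 4** Let $c=\mathbf 1$ and $Q_k=(q_{il})_{i,l\le k}$. For $1\le k<n$,
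$$b_{k+1}=\det(zI-P_k+\mathbf 1y_{k+1})=\det(zI-Q_k).\tag{5}$$
If $P$ is regular and IFR and $2\le k<n$, then $b_k$ has a real zero, and exactly one real zero of $b_{k+1}$ exceeds the largest real zero of $b_k$.

*Proof.* The first equality is the matrix determinant lemma. Let $T$ be the $k\times k$ matrix with $T_{jl}=1$ for $j\le l$ and $T_{jl}=0$ otherwise. Both $(P_k-\mathbf 1y_{k+1})T$ and $TQ_k$ have $(i,l)$ entry $\sum_{j\le l}(p_{ij}-p_{k+1,j})$. This proves (5).

If $P$ is IFR, then $Q_k\ge0$. By the Perron–Frobenius theorem, its spectral radius $\sigma_k$ is the largest real zero of $b_{k+1}$, and $\sigma_k\ge\sigma_{k-1}$. Equality is excluded by (R2).

Let $\xi$ and $\eta$ be the last column and row of $Q_k$ without the corner entry. For $z>\sigma_{k-1}$,
$$\frac{b_{k+1}(z)}{b_k(z)}=z-q_{kk}-\sum_{j\ge0}\frac{\eta Q_{k-1}^j\xi}{z^{j+1}}.$$
The right side is strictly increasing, so $\sigma_k$ is its only zero in this range. ∎

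For sharpness we need an IFR matrix at which many zeros coincide while Lemma 3 still applies.

**Lemma 5** Let $c=\mathbf 1$. There is a matrix $P^\circ$ with positive entries, row sums below one and strictly decreasing columns that satisfies (R1) and
$$a_k=u_kb_k,\qquad b_k=z^{k-2}(z-\rho_k),\qquad \rho_k>0\qquad(2\le k\le n).$$

*Proof.* We take $p_{ij}=K_{ij}u_j$, where $K$ is symmetric, has entries in $(0,1)$, and is strictly decreasing in each index. Such a matrix has the first three properties. With $U=\operatorname{diag}(u_1,\dots,u_{k-1})$, the matrix
$$U(zI-P_{k-1})^{-1}=(zU^{-1}-K_{k-1})^{-1}$$
is symmetric, which gives $a_k=u_kb_k$.

We build $K$ inductively, keeping $D_k(0)\ne0$. Start with $K_{11}=1/2$ and $\rho_1=0$. Given $P_{k-1}$, let $\ell$ be its last row and put $G=P_{k-1}-\mathbf 1\ell$. The last row of $G$ is zero and its other rows are positive. By (5), its characteristic polynomial is
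$$zb_{k-1}=z^{k-2}(z-\rho_{k-1}).$$

There is a positive row $\psi$ with $\psi G=\rho_{k-1}\psi$ and $\psi\mathbf 1=1$. For $k=2$, take $\psi=1$. For $k>2$, take a normalized nonnegative Perron eigenvector. It is not supported on the last coordinate alone, so $\psi=\psi G/\rho_{k-1}$ is positive.

Set $y_k=\ell-t\psi$ with $t>0$. This moves only one eigenvalue, as in Brauer (1952):
$$b_k=\det(zI-G-t\mathbf 1\psi)=\det(zI-G)\Big(1-\frac{t}{z-\rho_{k-1}}\Big)=z^{k-2}(z-\rho_k),$$
where $\rho_k=\rho_{k-1}+t$.

Define $K_{kj}=K_{jk}=(y_k)_j/u_j$ for $j<k$. These numbers are smaller than $K_{k-1,j}$. For small $t$ they are positive and strictly decreasing in $j$. Choose such a $t$ with $D_{k-1}(\rho_k)\ne0$. By (1), we can then choose $K_{kk}\in(0,K_{k,k-1})$ with $D_k(0)D_k(\rho_k)\ne0$. Thus $D_k$ is coprime to $S_k=u_kb_k^2$, and (2) gives (R1). ∎

**Theorem 2** Suppose $c$ is constant. A regular matrix has at most $2^{n-1}\kappa_{n-1}$ twins that are IFR transition matrices. For every $n\ge2$ and every positive $u$, equality holds on a nonempty open set of regular IFR transition matrices.

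*Proof.* Rescale the reward so that $c=\mathbf 1$.

*Upper bound.* By Theorem 1, a twin is determined by $b_2',\dots,b_n'$, and every twin is regular. There are two choices of $b_2'$. Let $2\le k<n$, and suppose $b_k'$ has been chosen. Let $j$ be the number of real zeros of $S_{k+1}$ above the largest real zero of $b_k'$.

By Lemma 4, an IFR twin assigns to $b_{k+1}'$ one of these $j$ zeros and $k-1$ of the other $2k-j$ zeros. The number of choices is at most
$$\phi(j)=j\binom{2k-j}{k-1},$$
which vanishes unless $1\le j\le k+1$. In that range,
$$\frac{\phi(j+1)}{\phi(j)}=\frac{(j+1)(k-j+1)}{j(2k-j)},$$
and this ratio is at most one exactly when $(j-1)k\ge1$. Hence $\phi$ is largest at $j=2$. The number of IFR twins is at most
$$\prod_{k=1}^{n-1}2\binom{2k-2}{k-1}=2^{n-1}\kappa_{n-1}.$$

*Attainment.* Take $P^\circ$ from Lemma 5. Every real matrix close enough to it is an IFR transition matrix satisfying (R1). For $2\le k\le n$, choose a set $Z_k$ of $2k-2$ distinct real numbers, two near $\rho_k$ and the rest near $0$. Take these sets pairwise disjoint.

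Assign to $b_k'$ one of the two points near $\rho_k$ and $k-2$ of the points near $0$. Assign the other points to $a_k'$. The number of such assignments is
$$\prod_{k=2}^n2\binom{2k-4}{k-2}=2^{n-1}\kappa_{n-1}.$$
For each of them, $a_k'$ and $b_k'$ are close to the polynomials of $P^\circ$.

Apply Lemma 3 successively, with the diagonal of $P^\circ$. If the points are close enough to $\rho_k$ and $0$, continuity keeps each block close to that of $P^\circ$, so every step is permitted. The resulting matrices are distinct, regular and IFR. They have the same diagonal and the same products $a_k'b_k'$, so they are twins by Lemma 3.

Finally, a small real perturbation of one of these matrices moves its diagonal only slightly and keeps the zeros of each $S_k$ real, simple and near $Z_k$. The same construction applies to it, which proves openness. ∎

Both counts are $2^{n^2-O(n\log n)}$. Thus the IFR assumption excludes some twins of every regular matrix when $n\ge3$, but it does not change the leading exponent in the worst case.

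| Number of stages $n$ | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|
| Twins of a regular matrix | 2 | 12 | 240 | 16,800 | 4,233,600 |
| Largest number that are IFR | 2 | 8 | 96 | 3,840 | 537,600 |

## 5 IDENTIFICATION FROM THE TOTAL REWARD

Now suppose that only $\partial_\theta V$ is given, without its division into waiting and transplantation rewards. Zeros can still be exchanged between $a_k$ and $B_k$, but the resulting matrix must also satisfy $d'=P'r$. We show that this almost always excludes every exchange.

**Theorem 3** Suppose $r_n>0$. For almost every transition matrix $P$, no other transition matrix has the same sensitivity $\partial_\theta V$ for all $\theta$ and $\lambda$.

*Proof.* By Lemma 1, it suffices to show that, for almost every real $P$, no real $P'\ne P$ satisfies
$$F_k'/D_k'=F_k/D_k\qquad(1\le k\le n).\tag{6}$$
We use two polynomial identities:
$$A_k(zg+d)=D_kg+A_k(P_kg+d),\qquad F_n=zN_n-(ur)D_n.\tag{7}$$

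*Step 1: generic conditions.* On a dense open set, $P$ is regular and, for all $k$,
$$\gcd(F_k,D_k)=\gcd(D_{k-1},D_k)=\gcd(b_k,B_k)=1.\tag{8}$$
Each condition is the nonvanishing of a resultant, so we need only one example of each.

For the first condition with $k<n$, take $P_k$ satisfying (R1). Since $r_n\ne0$, the last column of $P$ can be chosen so that $P_kg+d=c$ on the first $k$ coordinates. Then $F_k\equiv N_k\pmod{D_k}$ by (7). For $k=n$, any invertible regular matrix works.

The matrix $P^*$ in the proof of Theorem 1 has $S_k$ coprime to $D_{k-1}$. By (2), it satisfies the second condition. Adding $t$ to its entry $p_{kn}$ leaves $b_k$ fixed and adds $tr_nD_{k-1}$ to $B_k$. This gives the third condition for all but finitely many $t$.

*Step 2: a continuous competitor.* The pairs $P\ne P'$ satisfying (6) form a semialgebraic set. We use the following standard facts (van den Dries 1998, Chapters 2, 3 and 6). A projection of a semialgebraic set is semialgebraic and admits a semialgebraic section. A semialgebraic set of positive measure has interior points. A semialgebraic map on an open set is continuous on a dense open subset.

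If the claim fails, there is therefore an open ball $O$ of regular matrices satisfying (8), with a continuous map $P\mapsto P'\ne P$ on $O$ satisfying (6). By (8) and (2), throughout $O$,
$$D_k'=D_k,\qquad F_k'=F_k,\qquad p_{kk}'=p_{kk},\qquad a_k'B_k'=a_kB_k.$$

*Step 3: rigidity.* Let $E_m(P)$ list $d_1,\dots,d_m$ and all entries of $P_m$ except $p_{mm}$. We claim that $E_m(P')$ is constant along any path in $O$ on which $E_m(P)$ is constant.

On such a path, $D_k$ and $F_k$ are fixed for $k<m$, and $a_kB_k$ is fixed for $k\le m$. We have $(a_1',B_1')=(a_1,B_1)$, so $d_1'=d_1$. For $k\ge2$, the product $a_kB_k$ is nonzero by (8). Its divisor $a_k'$ has leading coefficient $u_k$, so the pair $(a_k',B_k')$ has only finitely many possible values.

Given $P_{k-1}'$ and $d_1',\dots,d_{k-1}'$, apply Lemma 2 with $v=P_{k-1}'g+d'$. Its hypothesis holds by (7) and (8). Then $a_k'$ determines $x_k'$, the remainder of $B_k'$ modulo $D_{k-1}$ determines $y_k'$, and $B_k'$ determines $d_k'$. By induction, $E_m(P')$ takes finitely many values on the path. Continuity proves the claim.

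*Step 4: the last stage.* Add a small $t$ to $p_{nn}$. By Step 3 and the equality of the diagonals, $P_{n-1}'$ and $d_1',\dots,d_{n-1}'$ stay fixed. On these coordinates $d'=P_{n-1}'r+r_nx_n'$, so $x_n'$ and $a_n'$ stay fixed.

Meanwhile $a_n$ is fixed and $B_n$ becomes $B_n+tr_nD_{n-1}$. Hence $a_n'$ divides both $a_nB_n$ and $a_nD_{n-1}$. By (2) and (8), $a_nB_n$ is coprime to $D_{n-1}D_n$. It follows that $a_n'\mid a_n$, and so $a_n'=a_n$.

By (7), $N_n'=N_n$. Subtracting the two instances of (2) gives
$$(N_{n-1}'-N_{n-1})D_n=a_n(b_n-b_n').$$
Thus $a_n$, of degree $n-1$, divides $N_{n-1}'-N_{n-1}$, of degree at most $n-2$. Therefore $N_{n-1}'=N_{n-1}$ throughout $O$.

*Step 5: the earlier stages.* Suppose $N_m'=N_m$ throughout $O$, where $2\le m<n$. Add a small $t$ to $p_{mm}$ and subtract $tr_m/r_n$ from $p_{mn}$. This fixes $E_m(P)$, and hence $E_m(P')$. It therefore fixes $N_{m-1},a_m,b_m$ and their primed versions. By (1) and (2),
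$$(N_{m-1}'-N_{m-1})(D_m-tD_{m-1})=a_mb_m-a_m'b_m'$$
for all small $t$, where $D_m$ is taken at $t=0$. Comparing coefficients of $t$ gives $N_{m-1}'=N_{m-1}$.

By downward induction, $P'$ is a twin of $P$. Now $a_k'$ divides both $a_kb_k$ and $a_kB_k$, so $a_k'=a_k$ by (8). Theorem 1(a) gives $P'=P$, a contradiction. ∎

Since $F_k'D_k-F_kD_k'$ has degree at most $2n$, the values of $V$ at the limits $\theta=1,3,\dots,2n-1$ and any $2n+1$ distinct discount factors already suffice.

An exceptional set cannot be avoided in general. Let $n\ge3$, let $u,c,r$ be constant vectors, and let $P$ be a nonsymmetric transition matrix with all row and column sums equal. Then $P$ and $P^{\mathsf T}$ have the same $D_k$ and $F_k$, and hence the same $V$.

## 6 EXAMPLE

Take $n=3$, $u=(1/3,1/3,1/3)$ and $c=\mathbf 1$. Let
$$P=\frac1{1000}\begin{pmatrix}770&80&\xi_1\\70&680&\xi_2\\ \eta_1&\eta_2&600\end{pmatrix},$$
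with the following four borders.

| Model | $(\xi_1,\xi_2)$ | $(\eta_1,\eta_2)$ | Zeros of $a_3$ | Zeros of $b_3$ |
|---|---|---|---|---|
| 1 | (60, 10) | (63, 47) | 0.65, 0.73 | 0.63, 0.71 |
| 2 | (50, 40) | (65, 25) | 0.63, 0.73 | 0.65, 0.71 |
| 3 | (70, 20) | (49, 41) | 0.65, 0.71 | 0.63, 0.73 |
| 4 | (65, 45) | (55, 15) | 0.63, 0.71 | 0.65, 0.73 |

All numbers are exact. The zeros of $a_2$ and $b_2$ are $0.69$ and $0.70$, and transposition exchanges the zeros of each $a_k$ and $b_k$. Direct calculation shows the following.

- The four matrices and their transposes are regular IFR transition matrices. They are twins, so they attain the bound of eight in Theorem 2.
- For every control limit, all eight give the same law for the time until transplantation or death.
- They can still recommend different decisions. Let $\lambda=0.98$ and $r=9\cdot\mathbf 1$. In Model 2, every coordinate of $c+\lambda Pr$ is at most $8.938$, so immediate transplantation is optimal. In Model 3, the first coordinate is $9.1144$, so a patient in stage 1 should wait.

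## 7 SUMMARY AND FUTURE RESEARCH

In a model with $n$ health stages, known positive rewards and a known positive initial distribution, the sensitivity of the total reward identifies almost every kernel. For a regular kernel, the pre-transplantation sensitivity leaves exactly $\kappa_n$ complex candidates, obtained by exchanging zeros between the two SPA factors. With life years as the reward, the sharp bound on the number of IFR candidates is $2^{n-1}\kappa_{n-1}$.

These results assume exact sensitivities, and stability under simulation error remains to be studied. Lower-dimensional families, such as kernels under which health never improves, need a separate analysis. For kernels without a stage structure, the polynomials would be replaced by entire functions of the discount factor, and we do not know which exchanges of zeros produce valid kernels.
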